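# Testing the Tubal Rank of a Tensor from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of size $n_1\times n_2\times n_3$ and tubal rank $r$ can be recovered from $O(r(n_1+n_2-r)n_3)$ Gaussian measurements [Lu *et al.*, 2018], which is the order of its degrees of freedom. This guarantee takes the low rank for granted. We ask how many measurements are needed to check it, that is, to distinguish tubal rank at most $r$ from relative distance at least $\epsilon$ to all such tensors. For every fixed $r$ and all sufficiently large $n_3$, we show that the answer is of order
$$\min\Big\{\epsilon^{-2}\sqrt{n_1n_2}\;n_3^{\,1-\frac{1}{2r+2}},\ (n_1+n_2)n_3\Big\}.$$
So the tubal rank can be tested with polynomially fewer measurements than recovery requires, and the rank appears in the exponent. For an $n\times n\times n$ tensor and fixed $\epsilon$, the cost is $n^{7/4}$ for $r=1$ and $n^{11/6}$ for $r=2$, against $n^2$ for recovery. The saving is attained by a simple polynomial time test. The lower bound holds for all tests, even without noise. We also show that no polynomial saving in $n_3$ is possible for the average rank, which is the quantity that the tensor nuclear norm relaxes.

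## 1 Introduction

A structured signal can often be reconstructed from a few random linear measurements. Sparse vectors and low-rank matrices are the standard examples [Chandrasekaran *et al.*, 2012]. Every such guarantee starts from the assumption that the signal has the structure. The obvious way to verify the assumption is to attempt the reconstruction and check the result on further measurements. This costs as much as recovery itself.

Some questions about a signal are known to be cheaper. In dimension $N$, about $\sqrt N$ noisy Gaussian measurements suffice to detect a signal or to estimate its energy [Ingster *et al.*, 2010; Kong and Valiant, 2018]. Testing a structure is more delicate, because the null hypothesis is then a large set. Carpentier and Verzelen [2021] study this problem for sparse vectors. For matrices, Carpentier and Nickl [2015] study detection and confidence sets from linear measurements, and Thépaut and Verzelen [2024] estimate Schatten norms and effective ranks from a full noisy observation.

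This work concerns the tubal rank, which comes from the t-SVD [Kilmer and Martin, 2011]. Lu *et al.* [2018] show that Tensor Nuclear Norm (TNN) minimization recovers a tensor of tubal rank $r$ from an order optimal number of Gaussian measurements. Later work, e.g., [Liu *et al.*, 2026; Agyei-Kodie *et al.*, 2026], analyzes nonconvex recovery methods under the same rank assumption. The assumption deserves checking, since the tubal rank depends on how the data are arranged. For example, Lu *et al.* [2018] report that a color image is better treated as an $h\times 3\times w$ tensor than as an $h\times w\times 3$ tensor. To our knowledge, the cost of such a check has not been studied, and the best available bound is the one given by recovery.

We determine this cost for every fixed rank. First, we give a test which uses $O(\epsilon^{-2}\sqrt{n_1n_2}\,n_3^{1-1/(2r+2)})$ measurements. Second, we prove that no test does better, unless the number of measurements is already of the order of the degrees of freedom. Third, we show that testing the average rank requires $\sqrt{n_1n_2}\,n_3^{1-o(1)}$ measurements.

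The exponent has a short explanation. With $m$ measurements, a typical Fourier slice is seen at signal-to-noise ratio $\beta=m/(\sqrt{n_1n_2}\,n_3)$. The first symmetric polynomial in the squared singular values which vanishes on all matrices of rank $r$ has degree $r+1$, so its signal has size $\beta^{r+1}$. Averaging over the slices gains a factor $\sqrt{n_3}$, and the threshold is $\sqrt{n_3}\,\beta^{r+1}\asymp1$.

Several ingredients are classical. Minors are standard statistics for rank constraints; see [Drton *et al.*, 2008]. The pairing of unbiased polynomial estimators with moment matching lower bounds follows [Lepski *et al.*, 1999; Cai and Low, 2011]. Thépaut and Verzelen [2024] use it for singular values, and the scale $\sqrt{n_1n_2}$ appears in their work. The main additional difficulty here is that every measurement mixes all slices, so the likelihood does not factor over them. Lemma 7 gives a moment matching bound for this situation. It is not specific to tensors.

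## 2 Notations and Preliminaries

Tensors are written $\mathcal A,\mathcal M$, and matrices $A,X$. We use $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. After transposing the frontal slices if necessary, we assume
$$n_1\ge n_2>r\ge1,\qquad\text{and we put}\qquad \nu=\sqrt{n_1n_2}.$$
The letters $c,C$ denote positive constants whose values may change. Subscripts show what they depend on.

We write $e_j(\lambda)$ for the $j$-th elementary symmetric polynomial of a vector $\lambda$, with $e_0=1$. For a square matrix, $e_j$ is applied to the eigenvalues. It equals the sum of the principal $j\times j$ minors.

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, the *Fourier slices* $X_1,\dots,X_{n_3}$ are the frontal slices of $\mathtt{fft}(\mathcal X,[\,],3)/\sqrt{n_3}$. They satisfy $\sum_k\|X_k\|_F^2=\|\mathcal X\|_F^2$. The slice $X_1$ is real, and $X_{n_3+2-k}$ is the complex conjugate of $X_k$ for $k\ge2$. So the first $K=\lfloor n_3/2\rfloor+1$ slices determine $\mathcal X$. If $\mathcal X$ has i.i.d. $\mathcal N(0,1)$ entries, these $K$ slices are independent standard Gaussian matrices. They are real when self-conjugate and complex otherwise.

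**Definition 1.** *(Tubal rank and average rank)* [Lu *et al.*, 2018]
$$\operatorname{rank}_t(\mathcal X)=\max_k\operatorname{rank}(X_k),\qquad \operatorname{rank}_a(\mathcal X)=\frac1{n_3}\sum_k\operatorname{rank}(X_k).$$
We denote by $\mathbb T_r\subset\mathbb A_r$ the sets of real tensors with tubal rank at most $r$ and with average rank at most $r$, respectively.

**Definition 2.** *(Far tensor)* A nonzero tensor $\mathcal M$ is $\epsilon$-far from a set $\mathbb S$ if $\operatorname{dist}(\mathcal M,\mathbb S)\ge\epsilon\|\mathcal M\|_F$, with distance measured in the Frobenius norm.

The Eckart–Young theorem gives
$$\operatorname{dist}(\mathcal M,\mathbb T_r)^2=\sum_{k=1}^{n_3}\sum_{i>r}\sigma_i(M_k)^2\le\Big(1-\frac r{n_2}\Big)\|\mathcal M\|_F^2 .\tag{1}$$
Hence only $\epsilon^2\le1-r/n_2$ is meaningful.

The measurements of a nonzero tensor $\mathcal M$ are the pairs $(\mathcal A_i,y_i)$, where
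$$y_i=\langle\mathcal A_i,\mathcal M\rangle+\sigma\xi_i,\qquad i=1,\dots,m.\tag{2}$$
The $\xi_i$ and the entries of the $\mathcal A_i$ are i.i.d. $\mathcal N(0,1)$. The case $\sigma=0$ is the Gaussian map of [Lu *et al.*, 2018], up to scaling.

**Definition 3.** *(Testing complexity)* Let $m^*(\mathbb S,\epsilon)$ be the least $m$ for which some randomized test, given $m$ measurements with $\sigma=0$, accepts every nonzero $\mathcal M\in\mathbb S$ and rejects every $\mathcal M$ which is $\epsilon$-far from $\mathbb S$, each with probability at least $2/3$.

## 3 The Tubal Rank Is Visible in Noisy Slices

We first turn the measurements into a noisy copy of the tensor. A random batch size makes the noise white, up to an exponentially small error.

**Theorem 1.** *Take $1+2N$ measurements (2), where $N$ is an independent Poisson variable with mean $\mu^2/2$ and $\mu>0$. Let*
$$\mathcal Y=\frac{\sum_iy_i\mathcal A_i}{(\sum_iy_i^2)^{1/2}},\qquad \mathcal X=\frac{\mu\,\mathcal M}{(\|\mathcal M\|_F^2+\sigma^2)^{1/2}}.\tag{3}$$
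*Then the law of $\mathcal Y$ is within total variation distance $\exp(-\mu^2/2)$ of the law of $\mathcal X+\mathcal G$, where $\mathcal G$ has i.i.d. $\mathcal N(0,1)$ entries.*

*Proof.* Regard $a_i=(\mathcal A_i,\xi_i)$ as a vector, and let $x$ be the unit vector in the direction of $(\mathcal M,\sigma)$. Consider $\sum_iy_ia_i/\|y\|_2$. Given $N$ and $y$, its projection on $x^\perp$ is standard Gaussian. Its component along $x$ is $(\sum_i\langle a_i,x\rangle^2)^{1/2}$.

By the Poisson representation of the noncentral chi-square law, $\chi^2_{1+2N}$ is distributed as $(\mu+g)^2$ with $g\sim\mathcal N(0,1)$. So the component along $x$ is distributed as $|\mu+g|$. This differs from $\mu+g$ with probability at most $\exp(-\mu^2/2)$. Dropping the last coordinate gives the claim. ∎

Next, consider one Fourier slice $X$. Let $\lambda_1\ge\dots\ge\lambda_{n_2}$ be the eigenvalues of $X^*X/\nu$, and put
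$$\Pi=\prod_{i\le r}(1+\lambda_i),\qquad d=\sum_{i>r}\lambda_i .\tag{4}$$
A *noisy copy* of $X$ is $X+G$, where either $G$ is standard complex Gaussian, or $X$ is real and $G$ is standard real Gaussian. The polynomial $e_{r+1}(\lambda)$ vanishes exactly when $\operatorname{rank}(X)\le r$. Two noisy copies give an unbiased estimate of it.

**Theorem 2.** *Let $Y,Y'$ be i.i.d. noisy copies of $X$, and let $T=\operatorname{Re}e_{r+1}(Y^*Y'/\nu)$. Then*
$$\mathbb ET=e_{r+1}(\lambda)\ge c_r\,\Pi\,\min\{d,d^{\,r+1}\},\qquad \operatorname{Var}T\le C_r\Pi^2+10^{-3}(\mathbb ET)^2 .$$

The factor $\Pi$ can be arbitrarily large even when $X$ has rank $r$. One strong slice could therefore hide the evidence from all the others. We estimate $\Pi$ from a third copy and divide by the estimate.

## 4 Tubal Rank Testing from Gaussian Measurements

**Algorithm 1** Tubal rank test

**Input:** the rank $r$ and $m$ measurements (2).

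1. Put $\mu^2=m/6$. Draw three independent batch sizes as in Theorem 1. If their sum exceeds $m$, accept.
2. Form $\mathcal Y,\mathcal Y',\mathcal Y''$ by (3) from three disjoint batches, and compute their Fourier slices.
3. For $k=1,\dots,K$, let $\hat\lambda_{k,1}\ge\hat\lambda_{k,2}\ge\cdots$ be the eigenvalues of $((Y_k'')^*Y_k''-n_1I)/\nu$. Compute
$$w_k=\prod_{i\le r}\big(1+\max\{\hat\lambda_{k,i},0\}\big)^{-1},\qquad T_k=\operatorname{Re}e_{r+1}(Y_k^*Y_k'/\nu).$$
4. Reject if $\sum_kw_kT_k>\tau_r\sqrt K$. Otherwise accept.

The algorithm needs one pass over the measurements, three FFTs and $2K$ eigenvalue computations of size $n_2$. It does not need to know $\sigma$ or $\|\mathcal M\|_F$.

**Theorem 3.** *There are constants $\tau_r,C_r$ such that, for every nonzero $\mathcal M$, every $\sigma\ge0$ and every $m\ge C_r$, we have:*

*(1) **acceptance:** if $\operatorname{rank}_t(\mathcal M)\le r$, then Algorithm 1 accepts with probability at least $0.9$;*

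*(2) **rejection:** if $\operatorname{rank}_t(\mathcal M)>r$, then Algorithm 1 rejects with probability at least $0.9$, provided that*
$$m\ge C_r\,\frac{\|\mathcal M\|_F^2+\sigma^2}{\operatorname{dist}(\mathcal M,\mathbb T_r)^2}\,\sqrt{n_1n_2}\;n_3^{\,1-\frac1{2r+2}} .\tag{5}$$

A majority vote over $O(\log(1/\delta))$ independent runs reduces the error probability to $\delta$. Rearranging the entries of a tensor preserves the law of the $\mathcal A_i$. Hence the same measurements can test many candidate arrangements, at a cost logarithmic in their number, and can later be reused for recovery. For instance, take the $h\times3\times w$ arrangement of a color image, with $r\le2$ and fixed $\epsilon$. The test uses $O(\sqrt h\,w^{1-1/(2r+2)})$ measurements, while the degrees of freedom are of order $hw$.

## 5 Matching Lower Bound

One construction gives lower bounds for both notions of rank.

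**Theorem 4.** *Let $r\ge1$ and $q\ge2$ be integers. Suppose that $n_3\ge C_{r,q}$, $0<\epsilon^2\le0.9(1-r/n_2)$ and*
$$m\le c_{r,q}\min\Big\{\epsilon^{-2}\sqrt{n_1n_2}\;n_3^{\,1-\frac1{2q}},\ n_1n_3\Big\}.\tag{6}$$
*Then no test based on $m$ noiseless measurements can accept every nonzero tensor in $\mathbb T_{q-1}\cap\mathbb A_1$ and reject every tensor which is $\epsilon$-far from $\mathbb A_r$, each with probability at least $2/3$.*

By (1), the condition on $\epsilon$ covers the whole meaningful range, apart from the factor $0.9$. Theorems 3 and 4 lead to the main result.

**Theorem 5.** *Let $0<\epsilon^2\le0.9(1-r/n_2)$. Then we have:*

*(1) **tubal rank:** for $n_3\ge C_r$, up to factors depending only on $r$,*
$$m^*(\mathbb T_r,\epsilon)\asymp\min\Big\{\epsilon^{-2}\sqrt{n_1n_2}\;n_3^{\,1-\frac1{2r+2}},\ (n_1+n_2)n_3\Big\};$$

*(2) **average rank:** for every $\delta>0$ and $n_3\ge C_{r,\delta}$,*
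$$c_{r,\delta}\min\Big\{\epsilon^{-2}\sqrt{n_1n_2}\;n_3^{1-\delta},\ (n_1+n_2)n_3\Big\}\le m^*(\mathbb A_r,\epsilon)\le r(n_1+n_2)n_3+1 .$$

The sets $\mathbb T_r$ and $\mathbb A_r$ have dimensions of the same order, yet their testing complexities differ by a power of $n_3$. The reason is that a bound on the average rank allows a few slices of higher rank. These slices can be used to match any fixed number of moments. Table 1 compares the rates.

Table 1: Order of the number of Gaussian measurements for an $n\times n\times n$ tensor, with $r$ and $\epsilon$ fixed.

| Task | Measurements |
|---|---|
| Test tubal rank $\le1$ | $n^{7/4}$ |
| Test tubal rank $\le r$ | $n^{2-1/(2r+2)}$ |
| Test average rank $\le r$ | $n^{2-o(1)}$ |
| Recover a tensor of tubal rank $r$ [Lu *et al.*, 2018] | $n^2$ |

## 6 Conclusion

For each fixed rank, we determined the order of the number of Gaussian measurements needed to test the tubal rank. At fixed accuracy it is smaller than the degrees of freedom by a power of $n_3$, and the power depends on the rank. The average rank admits no such saving in $n_3$.

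We have not optimized the dependence of the constants on $r$, and the sharp rate for growing $r$ remains open. The lower bound concerns Gaussian measurements only. Measurements designed for a particular test form a different problem, as they already do for the matrix rank [Clarkson and Woodruff, 2009].

## Appendix

Besides the formulas of Mehler and Wick, we use three standard facts.

- **(F1)** [Vershynin, 2010, Corollary 5.35] Let $G$ be an $a\times b$ standard real Gaussian matrix. With probability at least $1-2\exp(-t^2/2)$, every unit vector $x$ satisfies $\big|\|Gx\|_2-\sqrt a\big|\le\sqrt b+t$.
- **(F2)** [Janson, 1997, Chapter 5] A polynomial $f$ of degree $j$ in standard Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$.
- **(F3)** [Meckes, 2019, Chapter 5] If $U$ is a Haar unitary $n\times n$ matrix and $f$ is 1-Lipschitz in the Frobenius norm, then $\|f(U)-\mathbb Ef(U)\|_{L^p}\le C\sqrt{p/n}$ for $p\ge1$.

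## A Proof of Theorem 2

*Proof.* Put $q=r+1$ and $W=\sum_{j=0}^re_j(\lambda)$. Expanding the products gives
$$\Pi\le W,\qquad W+e_q(\lambda)\le\prod_i(1+\lambda_i)\le\exp(d)\,\Pi .\tag{7}$$
For $j\le r$,
$$(j+1)e_{j+1}(\lambda)=\sum_{|S|=j}\Big(\prod_{i\in S}\lambda_i\Big)\sum_{i\notin S}\lambda_i\ge d\,e_j(\lambda).$$
Hence $e_q(\lambda)\ge d^{\,q-j}e_j(\lambda)/q!$. Summing over $j\le r$ gives
$$e_q(\lambda)\ge\frac{W\min\{d,d^q\}}{q\cdot q!}.\tag{8}$$

By invariance of the noise, we may assume that $X$ is diagonal, with entries $\sigma_i=\sqrt{\nu\lambda_i}$. Let $F(Y)$ be the vector of all $q\times q$ minors of $Y$. The Cauchy–Binet formula gives $T=\nu^{-q}\operatorname{Re}F(Y)^*F(Y')$. For row and column sets $I,J$ of size $q$,
$$\det(X+G)_{I,J}=\sum_{S\subset I\cap J}\pm\Big(\prod_{i\in S}\sigma_i\Big)\det G_{I\setminus S,\,J\setminus S}.\tag{9}$$
The nonempty minors of $G$ are centered and pairwise orthogonal, and a $b\times b$ minor has second moment $b!$. So $\mathbb EF(Y)=F(X)$, and $\mathbb ET=\nu^{-q}\|F(X)\|_2^2=e_q(\lambda)$. Together with (7) and (8), this proves the first claim.

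The covariance matrix of $F(Y)$ is $\Gamma=\sum_{b=1}^qb!\,B_bB_b^*$, where $B_b$ holds the coefficients in (9) of the $b\times b$ minors of $G$. Each row of $B_b$ has at most $2^q$ nonzero entries. Each column has squared norm at most $\nu^{q-b}e_{q-b}(\lambda)$. The Cauchy–Schwarz inequality in each row gives
$$\|B_b\|^2\le2^q\nu^{q-b}e_{q-b}(\lambda).$$
Moreover, $B_b$ has $\binom{n_1}b\binom{n_2}b\le(\nu^b/b!)^2$ columns. Therefore
$$\|\Gamma\|_F\le\sum_{b=1}^q\nu^b\|B_b\|^2\le2^q\nu^qW .$$

Write $F(Y)=F(X)+Z$ and $F(Y')=F(X)+Z'$. The three terms $F(X)^*Z'$, $Z^*F(X)$ and $Z^*Z'$ are orthogonal. Hence
$$\operatorname{Var}T\le\nu^{-2q}\big(2F(X)^*\Gamma F(X)+\|\Gamma\|_F^2\big)\le4^qW\big(W+e_q(\lambda)\big).$$
By (8), there is $d_0=d_0(r)$ such that the right side is at most $10^{-3}e_q(\lambda)^2$ when $d\ge d_0$. When $d<d_0$, (7) bounds it by $4^q\exp(2d_0)\Pi^2$. ∎

## B Proof of Theorem 3

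We first show that the weights estimate $1/\Pi$, and then analyze the test.

### B.1 A Lemma

**Lemma 6.** *Let $w$ be computed as in Algorithm 1 from a noisy copy $Y=X+G$. Then $\mathbb E(w\Pi)^2\le C_r$ and $\mathbb E(w\Pi)^{-1}\le C_r$.*

*Proof.* Let $P$ be the projection on a fixed $n_2$-dimensional space containing the columns of $X$. Then
$$\pm(X^*G+G^*X)\preceq\tfrac12X^*X+2G^*PG .$$
Put $Z=(\|G^*G-n_1I\|+2\|PG\|^2)/\nu$. Since $n_2\le\nu$, (F1) gives $\mathbb EZ^p\le C_p$ for every $p\ge1$. In the complex case, we apply (F1) to $\sqrt2\,[\operatorname{Re}G,\operatorname{Im}G]$.

Weyl's inequality gives $\frac12\lambda_i-Z\le\hat\lambda_i\le\frac32\lambda_i+Z$. Hence
$$\frac1{2(1+Z)}\le\frac{1+\max\{\hat\lambda_i,0\}}{1+\lambda_i}\le2(1+Z).$$
Multiply over $i\le r$ and take expectations. ∎

### B.2 Proof of Theorem 3

*Proof.* The sum of the batch sizes is $3+2\operatorname{Poisson}(m/4)$. For large $m$, Theorem 1 allows us to assume, at a cost of $0.01$ in probability, that Step 1 does not stop and that $\mathcal Y,\mathcal Y',\mathcal Y''$ are independent copies of $\mathcal X+\mathcal G$.

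Let $\Pi_k,d_k$ be the quantities (4) for the slice $X_k$. Put
$$s_k=\mathbb ET_k/\Pi_k\ge0,\qquad S=\sum_{k\le K}w_k\Pi_ks_k .$$
Given the weights, $\sum_kw_kT_k$ has mean $S$. By Theorem 2, its conditional variance is at most $C_r\sum_k(w_k\Pi_k)^2+10^{-3}S^2$. By Lemma 6 and Markov's inequality, the first term is at most $C_r'K$ with probability at least $0.99$. Set $\tau_r=10\sqrt{C_r'}$. Chebyshev's inequality shows that, with probability at least $0.98$,
$$\Big|\sum_kw_kT_k-S\Big|\le\tau_r\sqrt K+S/3 .\tag{10}$$
If $\operatorname{rank}_t(\mathcal M)\le r$, then $S=0$. This proves part (1).

For part (2), put $q=r+1$. By (1), (3), (5) and conjugate symmetry,
$$\sum_{k\le K}d_k\ge\frac{\operatorname{dist}(\mathcal X,\mathbb T_r)^2}{2\nu}\ge2BK^{1-\frac1{2q}},$$
where $B\ge1$ can be made as large as needed through the constant in (5). Either the indices with $d_k>1$ or those with $d_k\le1$ carry half of this sum. In the first case, $\sum_{d_k>1}d_k\ge B\sqrt K$. In the second case, Hölder's inequality gives
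$$\sum_{d_k\le1}d_k^q\ge K^{1-q}\big(BK^{1-\frac1{2q}}\big)^q\ge B\sqrt K .$$
In both cases, Theorem 2 yields $\sum_ks_k\ge c_rB\sqrt K$.

The Cauchy–Schwarz inequality gives $(\sum_ks_k)^2\le S\sum_ks_k/(w_k\Pi_k)$. By Lemma 6 and Markov's inequality, it follows that $S\ge c_r\sum_ks_k$ with probability at least $0.99$. For large $B$ we get $S>3\tau_r\sqrt K$, and then (10) forces rejection. ∎

## C Proof of Theorem 4

Subsection C.1 gives a general bound for Gaussian measurements of independent blocks and builds blocks with matching moments. Subsection C.2 assembles the blocks into tensors.

### C.1 Some Lemmas

**Lemma 7.** *Let $\pi_0,\pi_1$ be probability measures on the unit sphere of $\mathbb R^p$. Suppose that:*

*(i) they give the same integral to every polynomial of degree less than $2q$;*

*(ii) $\mathbb E|\langle v,v'\rangle|^j\le(j\omega)^j$ for all integers $j\ge1$, whenever $v,v'$ are independent and each has law $\pi_0$ or $\pi_1$.*

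*Let $P_a$ be the law of $(A_1,\dots,A_J,y)$, where*
$$y=\rho\sum_{k=1}^JA_kv_k+\xi .$$
*Here $A_k\in\mathbb R^{m\times p}$ and $\xi\in\mathbb R^m$ are standard Gaussian, $v_k\sim\pi_a$, and all are independent. If $0<\rho\le1/2$ and $m\ge4q$, then*
$$\operatorname{TV}(P_0,P_1)\le C_q\sqrt J\,\beta^q,\qquad\text{where }\beta=m\rho^2\omega .$$

Changing one block at a time and adding the errors would give only $J\beta^q$. To obtain $\sqrt J$, we represent the effects of the blocks by random variables which are independent given $\xi$ and have small conditional means.

*Proof.* Constants in this proof depend only on $q$. We may assume $\sqrt J\beta^q\le12^{-q}$, so that $\beta\le1/12$. Fix $t\in[0,1]$, and put $\pi_t=(1-t)\pi_0+t\pi_1$ and $\theta=\rho/\sqrt{1+\rho^2}$.

**Step 1: one block.** Consider the pair $(A,z)$ with
$$z=\theta Av+\sqrt{1-\theta^2}\,\xi .\tag{11}$$
Let $Q$ be the law under which $A$ and $z$ are independent and standard Gaussian. In this proof, $\|\cdot\|_s$ denotes the $L^s(Q)$ norm. Let $a_i$ be the rows of $A$, and let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $(A,z)$ given $v$, relative to $Q$, is $\sum_{j\ge0}\ell_{v,j}$, where
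$$\ell_{v,j}=\sum_{\alpha\in\mathbb N^m,\ |\alpha|=j}\ \prod_{i=1}^m\theta^{\alpha_i}h_{\alpha_i}(z_i)\,h_{\alpha_i}(\langle a_i,v\rangle).\tag{12}$$
Terms with different $j$ are orthogonal, and
$$\mathbb E_Q[\ell_{v,j}\ell_{v',j}]=\binom{m+j-1}j\theta^{2j}\langle v,v'\rangle^j .$$
Define
$$u_j=\int\ell_{v,j}\,d\pi_t,\qquad \delta_j=\int\ell_{v,j}\,d(\pi_1-\pi_0),\qquad u=\sum_ju_j,\qquad\delta=\sum_j\delta_j .$$
Then $u_0=1$. Since $\ell_{v,j}$ has degree at most $j$ in $v$, (i) gives $\delta_j=0$ for $j<2q$.

Put $b_j=\binom{m+j-1}j\theta^{2j}\max\mathbb E|\langle v,v'\rangle|^j$, where the maximum is over the laws in (ii). Then $\|u_j\|_2^2\le b_j$ and $\|\delta_j\|_2^2\le4b_j$. For $1\le j\le m$, the binomial coefficient is at most $(6m/j)^j$, so $b_j\le(6\beta)^j$. For $j>m$, we have $b_j\le2\theta^2b_{j-1}\le b_{j-1}/2$. Therefore
$$\sum_{j\ge i}\big(\|u_j\|_2^2+\|\delta_j\|_2^2\big)\le C\beta^{i}\qquad(0\le i\le4q).\tag{13}$$

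**Step 2: a polynomial substitute for $\delta/u$.** Define recursively
$$\psi_j=\delta_j-\sum_{i=1}^ju_i\psi_{j-i}\quad(0\le j<4q),\qquad\psi=\sum_{j<4q}\psi_j .$$
Then $\psi_j=0$ for $j<2q$. Each remaining $\psi_j$ is a signed sum of at most $C$ products
$$\delta_{j_1}u_{j_2}\cdots u_{j_s},\qquad j_1+\dots+j_s=j,\quad j_l\ge1 .\tag{14}$$
The factors are polynomials of bounded degree in $(A,z)$. By Hölder's inequality, (F2) and (13), we have $\|\psi_j\|_4\le C\beta^{j/2}$. The recursion gives
$$\delta-\psi u=\sum_{j\ge4q}\delta_j-\sum_{j<4q}\psi_j\sum_{i\ge4q-j}u_i .$$
Hence, by (13) and the Cauchy–Schwarz inequality,
$$\|\delta-\psi u\|_1\le C\beta^{2q},\qquad\mathbb E_Q[\psi^2u]\le\|\psi\|_4^2\|u\|_2\le C\beta^{2q}.\tag{15}$$

**Step 3: the conditional mean.** Generate $z$ by (11) with $v=v_0\sim\pi_t$, and put $\bar\psi(\xi)=\mathbb E[\psi(A,z)\mid\xi]$. We claim that
$$\mathbb E|\bar\psi(\xi)|\le C\beta^{2q}.\tag{16}$$

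It suffices to treat one product (14). This is the integral of $\prod_{l=1}^s\ell_{v_l,j_l}$, with $v_1$ integrated against $\pi_1-\pi_0$ and $v_2,\dots,v_s$ against $\pi_t$. Expand each factor by (12), with multi-indices $\alpha^1,\dots,\alpha^s$. Call row $i$ *active* if some $\alpha^l_i$ is nonzero. There are fewer than $4q$ active rows, and at most $Cm^b$ choices of the multi-indices have exactly $b$ of them.

Given $\xi$ and $v_0,\dots,v_s$, the expectation over $A$ factors over the rows. An inactive row contributes $1$. For an active row $i$, put $g_l=\theta\langle a_i,v_l\rangle$ for $0\le l\le s$. Its contribution is
$$\mathbb E\prod_{l=1}^sh_{\alpha_i^l}\big(g_0+\sqrt{1-\theta^2}\,\xi_i\big)\;\theta^{\alpha^l_i}h_{\alpha_i^l}(g_l/\theta).\tag{17}$$
The integrand is a polynomial in $\xi_i,g_0,\dots,g_s$ with bounded degree and coefficients. The $g_l$ are jointly Gaussian, with variance $\theta^2$ and covariances $\kappa_{ll'}=\theta^2\langle v_l,v_{l'}\rangle$ for $l<l'$. By Wick's formula, (17) is a polynomial in $\xi_i$ and the $\kappa_{ll'}$, again with bounded degree and coefficients.

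This polynomial vanishes when all $\kappa_{ll'}$ are zero. Indeed, the $g_l$ are then independent, and a factor $h_{\alpha_i^l}(g_l/\theta)$ with $\alpha_i^l\ge1$ has mean zero.

So the product over $b$ active rows is a sum of at most $C$ monomials, each of some degree $D\ge b$ in the $\kappa_{ll'}$. If $D<2q$, the monomial has degree less than $2q$ in $v_1$, and its integral against $\pi_1-\pi_0$ is zero by (i). If $D\ge2q$, Hölder's inequality and (ii) bound its absolute integral, averaged over $v_0$ and $\xi$, by $C(\rho^2\omega)^D$. Since $m^b(\rho^2\omega)^D\le\beta^D\le\beta^{2q}$, this proves (16).

**Step 4: all blocks.** Let $\mathbb E_t$ denote expectation in the full model with $v_k\sim\pi_t$. Let $f$ be a function of $(A_1,\dots,A_J,y)$ with values in $[0,1]$. Put $z_k=\theta A_kv_k+\sqrt{1-\theta^2}\,\xi$, so that
$$y=\sqrt{1+\rho^2}\,z_k+\rho\sum_{l\ne k}A_lv_l .$$
Given $(A_l,v_l)_{l\ne k}$, the value of $f$ is a function of $(A_k,z_k)$. This pair has density $u$ relative to $Q$. Replacing the law of $v_k$ by $\pi_1-\pi_0$ replaces $u$ by $\delta$.

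Now $\mathbb E_tf$ is a polynomial in $t$, and its derivative is the sum of these $J$ replacements. Writing $\delta=\psi u+(\delta-\psi u)$ in each of them gives
$$\Big|\frac d{dt}\mathbb E_tf\Big|\le\mathbb E_t\Big|\sum_{k=1}^J\psi(A_k,z_k)\Big|+J\|\delta-\psi u\|_1 .$$
Given $\xi$, the variables $\psi(A_k,z_k)$ are i.i.d. with mean $\bar\psi(\xi)$. By (15) and (16), the right side is at most
$$\sqrt{J\,\mathbb E_Q[\psi^2u]}+J\,\mathbb E|\bar\psi(\xi)|+CJ\beta^{2q}\le C\sqrt J\beta^q .$$
Integrating over $t\in[0,1]$ completes the proof. ∎

The next lemma gives the squared singular values of the slices in one block.

**Lemma 8.** *Let $q\ge2$ and $0<\eta<1$. For every $n$, there are two lists $\Lambda_0,\Lambda_1$ of $L\le C_{q,\eta}$ vectors in $[0,\infty)^n$, each list having total sum $1$, such that:*

*(a) $\sum_{\lambda\in\Lambda_0}\phi(\lambda)=\sum_{\lambda\in\Lambda_1}\phi(\lambda)$ for every symmetric polynomial $\phi$ of degree less than $q$;*

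*(b) each vector of $\Lambda_0$ has at most $q-1$ nonzero entries, and $\Lambda_0$ has at most $L$ nonzero entries in total;*

*(c) at least $(1-\eta)L$ vectors of $\Lambda_1$ equal one common multiple of $(1,\dots,1)$, and their total sum is at least $1-\eta$.*

*Proof.* Put $s=\min\{n,q-1\}$. Let $\Psi:\mathbb R^n\to\mathbb R^P$ list the monomials in $e_1,\dots,e_s$ whose degree in $\lambda$ lies between $1$ and $q-1$. Together with the constants, they span the symmetric polynomials of degree less than $q$.

Let $O=(0,\infty)^s\times\{0\}^{n-s}$. On $O$, the functions $e_1,\dots,e_s$ are algebraically independent. So no nontrivial linear combination of the components of $\Psi$ is constant on $O$. Thus the partial derivatives of $\Psi|_O$, taken at all points, span $\mathbb R^P$. We can therefore choose $\mu^1,\dots,\mu^P\in O$ at which the map
$$O^P\ni(\lambda^1,\dots,\lambda^P)\mapsto\sum_l\Psi(\lambda^l)$$
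has surjective derivative. Its image contains a neighborhood of $\sum_l\Psi(\mu^l)$. These choices depend only on $s$ and $q$.

Take a large integer $N$ and put $\tau=N^{-2/3}$. Let $\Lambda_1$ consist of $\mu^1,\dots,\mu^P$ and $2N$ copies of $(\tau/n,\dots,\tau/n)$. Let $\Lambda_0$ consist of $N$ copies of $(2\tau,0,\dots,0)$, $N$ zero vectors, and $\lambda^1,\dots,\lambda^P\in O$ chosen so that
$$\sum_l\Psi(\lambda^l)=\sum_l\Psi(\mu^l)+\Big[2N\Psi(\tau/n,\dots,\tau/n)-N\Psi(2\tau,0,\dots,0)\Big].$$
The $e_1$ component of the bracket is zero. Since $e_j\le e_1^j$ on nonnegative vectors, the other components are $O(N\tau^2)=O(N^{-1/3})$, uniformly in $n$. So the choice is possible for large $N$, and (a) holds with $L=2N+P$.

The list $\Lambda_0$ has $N+Ps$ nonzero entries, which gives (b) for large $N$. The $2N$ flat vectors have total sum $2N^{1/3}$, while the $\mu^l$ are fixed. Dividing both lists by their common total sum gives (c) for large $N$. ∎

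**Lemma 9.** *Take the lists of Lemma 8 with $n=n_2$. Regard $(\mathbb C^{n_1\times n_2})^L$ as a real Euclidean space. Let $\pi_a$ be the law of $(U_l\Sigma_lV_l^*)_{l\le L}$, where the $U_l,V_l$ are independent Haar unitary matrices, and the $\Sigma_l$ are nonnegative diagonal matrices whose squared diagonals run through $\Lambda_a$ in an independent uniformly random order. Then $\pi_0,\pi_1$ satisfy (i) and (ii) of Lemma 7 with $\omega=C/\nu$.*

*Proof.* Consider the expectation of a polynomial of degree less than $2q$. It is a polynomial in the diagonal entries. By Haar invariance, it is even in each entry and symmetric within each diagonal. The random order makes it symmetric in the $L$ diagonals. So, writing $\Lambda_a=(\lambda^1,\dots,\lambda^L)$, it is a fixed linear combination of sums
$$\sum_{l_1,\dots,l_b\text{ distinct}}\phi_1(\lambda^{l_1})\cdots\phi_b(\lambda^{l_b}),$$
where the $\phi_i$ are symmetric polynomials whose degrees add up to less than $q$. By inclusion–exclusion over coinciding indices, such a sum is a polynomial in the quantities in Lemma 8(a). This proves (i).

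For (ii), fix $B,B'\in\mathbb C^{n_1\times n_2}$. Given $V$, the function $U\mapsto\operatorname{Re}\langle UBV^*,B'\rangle$ has mean zero and Lipschitz constant $R(V)=\|BV^*B'^*\|_F$. The function $R$ has Lipschitz constant at most $\|B\|_F\|B'\|_F$, and $\mathbb ER^2=\|B\|_F^2\|B'\|_F^2/n_2$. Two applications of (F3) give
$$\big\|\operatorname{Re}\langle UBV^*,B'\rangle\big\|_{L^j}\le C\sqrt{j/n_1}\,\|R\|_{L^j}\le\frac{Cj}\nu\|B\|_F\|B'\|_F .$$
Condition on $v'$ and on the order used for $v$, and sum over the $L$ slices. The triangle and Cauchy–Schwarz inequalities give $\|\langle v,v'\rangle\|_{L^j}\le Cj/\nu$. ∎

### C.2 Proof of Theorem 4

*Proof.* Constants depend only on $r$ and $q$, and $n_3$ is large. Extra measurements can be ignored, so we may increase $m$ to the integer part of the bound (6). Then $m\ge4q$. Put
$$\gamma=1-\frac r{n_2}\ge\frac1{r+1},\qquad\eta=\frac1{100(r+1)}\le\frac\gamma{100}.$$
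Take $L,\pi_0,\pi_1$ from Lemmas 8 and 9.

**Constructing the two random tensors.** There are $H=\lfloor(n_3-1)/2\rfloor$ pairs of distinct conjugate frequencies. Reserve $H_0=\lceil\eta H\rceil$ pairs. From the others, form $J=\lfloor(H-H_0)/L\rfloor$ disjoint groups of $L$ pairs. Then $J\asymp n_3$.

Let $\iota_k$ be the isometry from $(\mathbb C^{n_1\times n_2})^L$ into the real tensors which places the $L$ matrices and their conjugates, divided by $\sqrt2$, at the frequencies of group $k$. Let $E$ be the space of real tensors whose Fourier slices vanish outside the reserved frequencies and outside the first column. Its dimension is $D=2n_1H_0\ge cn_1n_3$. For $a\in\{0,1\}$, define
$$\mathcal M_a=\rho\sum_{k=1}^J\iota_k(v_k)+\frac2{\sqrt D}\,\mathcal G_E,\qquad\rho^2=\frac{\epsilon^2}{\eta J}.$$
Here the $v_k\sim\pi_a$ are independent, and $\mathcal G_E$ is an independent standard Gaussian element of $E$.

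**Checking the ranks.** The slices of $\mathcal G_E$ have rank at most one. By Lemma 8(b), $\mathcal M_0$ is a nonzero element of $\mathbb T_{q-1}\cap\mathbb A_1$.

By Lemma 8(c), $\mathcal M_1$ has $F\ge2(1-\eta)JL\ge(1-3\eta)n_3$ Fourier slices whose $Fn_2$ singular values are all equal. Their squares sum to at least $(1-\eta)J\rho^2$. The slices of a tensor in $\mathbb A_r$ have total rank at most $rn_3$. By the Eckart–Young theorem,
$$\operatorname{dist}(\mathcal M_1,\mathbb A_r)^2\ge(1-\eta)\Big(1-\frac{rn_3}{Fn_2}\Big)J\rho^2\ge(\gamma-5\eta)J\rho^2\ge\frac{0.95\,\gamma\,\epsilon^2}{\eta}.$$
With probability at least $0.99$, we have $4\|\mathcal G_E\|_F^2/D\le5$. In that case
$$\|\mathcal M_1\|_F^2\le\frac{\epsilon^2}\eta+5\le\frac{0.9\gamma+5\eta}{\eta}\le\frac{0.95\,\gamma}\eta ,$$
so $\mathcal M_1$ is $\epsilon$-far from $\mathbb A_r$.

**Comparing the measurements.** The space $E$ and the ranges of the $\iota_k$ are mutually orthogonal. Restricting the measurement map to them gives independent standard Gaussian matrices $A_0,A_1,\dots,A_J$. The rest of the map is independent of these matrices and of $y$. Identifying $\mathcal G_E$ with its coordinate vector $g$, the noiseless measurements are
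$$y=\rho\sum_{k=1}^JA_kv_k+\frac2{\sqrt D}A_0g .$$

A small constant in (6) ensures $m\le D/16$. By (F1), we have $4A_0A_0^\top/D\succeq I$ with probability at least $0.99$. Condition on such an $A_0$. The last term of $y$ is then distributed as $\xi+\xi'$, where $\xi\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,4A_0A_0^\top/D-I)$ are independent. So the data are obtained from the model of Lemma 7 by adding noise whose law does not depend on $a$.

Since $\rho\le1/2$ for large $n_3$, Lemma 7 applies. The total variation distance between the two laws of the data is at most
$$0.01+C\sqrt J\Big(\frac{m\epsilon^2}{J\nu}\Big)^q .$$
This is at most $0.1$ if the constant in (6) is small enough. A test as in the statement would reject with probability at most $1/3$ under the first law, and at least $0.99\cdot\frac23$ under the second. The difference exceeds $0.1$, which is a contradiction. ∎

## D Proof of Theorem 5

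*Proof.* For the lower bound in part (1), take $q=r+1$ in Theorem 4, and note that a tensor which is $\epsilon$-far from $\mathbb A_r$ is also $\epsilon$-far from $\mathbb T_r$. For the lower bound in part (2), take $q\ge2$ with $1/(2q)\le\delta$, and use $\mathbb A_1\subset\mathbb A_r$.

Theorem 3 with $\sigma=0$ gives the first upper bound in part (1). It remains to show that $m=r(n_1+n_2)n_3+1$ measurements suffice for $\mathbb S=\mathbb T_r$ and for $\mathbb S=\mathbb A_r$.

A real slice of rank $b$ is described by $b(n_1+n_2)$ real parameters, and a conjugate pair by twice as many. So $\mathbb S$ is a semialgebraic set of dimension less than $m$. Consider the test which accepts exactly when some tensor in $\mathbb S$ fits the measurements. It accepts every $\mathcal M\in\mathbb S$.

Now let $\mathcal M\notin\mathbb S$, and write $N=n_1n_2n_3$. The set of pairs $(\Phi,\mathcal Z)\in\mathbb R^{m\times N}\times\mathbb S$ with $\Phi\operatorname{vec}(\mathcal Z-\mathcal M)=0$ has dimension at most $\dim\mathbb S+m(N-1)<mN$. Its projection to $\mathbb R^{m\times N}$ therefore has measure zero, and the test rejects $\mathcal M$ almost surely. ∎
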